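\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\dif}{\mathrm{d}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dv}{div}

\title{The worst-case spectral gap of random walk Metropolis\\
for every proposal variance, dimension and condition number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
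We determine, up to a universal constant, the smallest spectral gap that a
random walk Metropolis chain can have when the potential is $m$-strongly convex
and $L$-smooth. The result is non-asymptotic and uniform in $m$, $L$, the
dimension and the proposal variance. The order of the worst-case gap is the
minimum of three explicit terms, and a Gaussian target attains it. This removes
the exponential loss in the proposal variance from the lower bound of Andrieu,
Lee, Power and Wang. Our lower bound extends to all smooth log-concave targets,
and we also sharpen their upper bound. The proof combines a Poincar\'e
inequality for the chain of accepted moves with a Hardy inequality for the
region where acceptance is unusually rare.
\end{abstract}

\section{Introduction}

\subsection{Results for random walk Metropolis chains}

Let $\pi\propto\exp(-U)$ be a probability density on $\R^d$, and let $q$ be the
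density of $\calN(0,\sigma^2I_d)$. From a state $x$, the \emph{random walk
Metropolis} (RWM) kernel $P$ draws $z\sim q$ and moves to $x+z$ with probability
$\min\{1,\pi(x+z)/\pi(x)\}$. Otherwise it stays at $x$. We write $\alpha(x)$ for
the probability of moving from $x$, and $\alpha_0:=\inf_x\alpha(x)$. The kernel
is reversible and positive \citep[Lemma~3.1]{Bax05}, so its spectral gap is
\[
\gamma_P=\inf_f\frac{\calE(P,f)}{\Var_\pi(f)},\qquad
\calE(P,f)=\frac12\iint\{f(y)-f(x)\}^2\min\{\pi(x),\pi(y)\}\,q(y-x)\,\dif x\,\dif y.
\]

For $0<m\leqslant L$, let $\mathcal U(d,m,L)$ be the class of $m$-strongly convex
and $L$-smooth potentials on $\R^d$. Put $\kappa:=L/m$ and
$\varsigma^2:=Ld\sigma^2$. For twice continuously differentiable $U$ in this
class, \citet[Theorem~1]{ALPW24} proved that
\begin{equation}\label{eq:alpw}
1.972\times10^{-4}\cdot m\sigma^2\exp(-2\varsigma^2)\leqslant\gamma_P\leqslant
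\min\left\{\tfrac12L\sigma^2,\ (1+m\sigma^2)^{-d/2}\right\}.
\end{equation}
This identifies the order of $\gamma_P$ when $\varsigma$ and $\kappa$ are fixed.
As $\varsigma$ grows, however, the two sides separate exponentially fast, even if
$m=L$. Our aim is to find the order of the best possible lower bound,
\[
\Gamma(d,m,L,\sigma):=\inf\{\gamma_P:U\in\mathcal U(d,m,L)\},
\]
with no restriction on any of its four arguments.

Let $\Phi$ be the standard normal distribution function, and let $\chi_k$ be the
length of a standard normal vector in $\R^k$, with $\chi_0=0$. Define
\[
A_k(\tau):=2\,\E\left[\Phi\left(-\tfrac12\sqrt\tau\,\chi_k\right)\right],\qquad
B_k(\tau):=(1+\tau)^{-k/2}.
\]
For the target $\calN(0,I_k)$ and $\sigma^2=\tau$, these are the stationary
acceptance rate and the acceptance probability at the mode. Our main result
follows from Theorem~\ref{thm:lower} and Proposition~\ref{prop:gauss}.

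\begin{thm}\label{thm:main}
There is a universal constant $c>0$ such that, for all $d\geqslant1$,
$0<m\leqslant L$ and $\sigma>0$,
\[
c\,\Psi\leqslant\Gamma(d,m,L,\sigma)\leqslant\Psi,\qquad
\Psi:=\min\left\{B_d(L\sigma^2),\ \frac8d\,A_d(L\sigma^2),\
\frac{m\sigma^2}2\,A_{d-1}(L\sigma^2)\right\}.
\]
Moreover, some Gaussian target in the class has $\gamma_P\leqslant\Psi$.
\end{thm}

The three terms are the rates of leaving the mode, of equilibrating the value of
$U$, and of diffusing along the widest direction. The theorem says that no target
in the class presents a more serious obstacle than these. When
$\varsigma^4\leqslant d$, Lemma~\ref{lem:A} reduces it to
\begin{equation}\label{eq:moderate}
\Gamma\asymp\min\left\{\exp\left(-\frac{\varsigma^2}2\right),\
\frac{\exp(-\varsigma^2/8)}{(1+\varsigma)\,d}\cdot
\min\left\{1,\frac{\varsigma^2}\kappa\right\}\right\},
\end{equation}
where $\asymp$ hides only universal constants. The factor $\exp(-2\varsigma^2)$
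in \eqref{eq:alpw} is thus replaced by the stationary acceptance rate. The much
smaller acceptance probability at the mode enters through a minimum, and is not
divided by $\kappa d$. For example, if $\kappa$ is fixed and
$\varsigma^2=t\log d$, then
\[
\Gamma=d^{-\max\{1+t/8,\ t/2\}+o(1)},
\]
with a transition at $t=8/3$, whereas the lower bound in \eqref{eq:alpw} is
$d^{-1-2t+o(1)}$. Since $\sigma$ is unrestricted, we can also optimize over it.
The result is $1/(\kappa d)$ for $d\geqslant3$, but $\kappa^{-d/3}$ for $d=1,2$;
see Corollary~\ref{cor:tuning}.

We do not compute $c$. For numerical purposes, a short part of the argument gives
explicit bounds. By Theorems~\ref{thm:explicit} and~\ref{thm:upper}, every
$U\in\mathcal U(d,m,L)$ satisfies
\begin{equation}\label{eq:explicit}
\frac{m\sigma^2}{6+9md\sigma^2}\,B_d(L\sigma^2)\leqslant\gamma_P\leqslant
\left(4m\sigma^2+\frac{16}d\right)A_d(m\sigma^2).
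\end{equation}
The left side is at least $\frac16m\sigma^2\exp(-2\varsigma^2)$, so it is always
more than $800$ times the lower bound in \eqref{eq:alpw}. The right side,
together with the upper bound in \eqref{eq:alpw}, determines the \emph{largest}
gap in the class up to a factor of order $\log(2d)$.

\subsection{Roadmap}

Section~\ref{sec:lc} collects variance inequalities for log-concave measures.

In Section~\ref{sec:local} we treat strongly log-concave targets. We show that
the chain of accepted moves has relaxation time at most of order
$d+1/(m\sigma^2)$, however rare acceptances are. Its invariant law is
proportional to $\alpha\pi$, and replacing $\alpha$ by $\alpha_0$ would lose an
exponential factor. We instead return to $\pi$ through a Hardy inequality, which
is the main step of the paper.

In Section~\ref{sec:gap} we apply these estimates to Gaussian localizations of
$\pi$ to obtain the lower bound. We then prove the upper bounds and discuss
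tuning. Two calculations are deferred to Appendix~\ref{app:proofs}.

\subsection{Related work}

\citet{ALPW24} derive the lower bound in \eqref{eq:alpw} from isoperimetry and
close coupling, at the cost of a factor $\alpha_0^4$. \citet{LT26} and
\citet{Pow26} extend that approach to non-smooth and to steep potentials.
\citet{HL23} make the dependence on $\kappa$ explicit in the upper bound, under
an additional condition on the Hessian.

The work closest to ours is that of \citet{AP26}. They avoid conductance by
smoothing the test function with a Markov kernel and writing the gradient of the
result as a covariance. Their method does not need convexity, and for the present
class it recovers the scaling in \eqref{eq:alpw} with better constants.
Lemma~\ref{lem:smooth} uses the same device, with the law of an accepted move as
the smoothing kernel. These earlier lower bounds are products of an acceptance or
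comparison constant and a diffusive rate, as is the one in \eqref{eq:explicit}.
We know of no earlier bound that has the order of $\Gamma$ uniformly in
$\varsigma$.

The limit $2\Phi(-\varsigma/2)$ of $A_d$ is the acceptance rate of \citet{RGG97},
and finite-dimensional formulae are given by \citet{SR09}. \citet{BRTP18} observed
that vanishing acceptance rates can be optimal on ridged targets, which is also
the mechanism behind the cases $d=1,2$ of Corollary~\ref{cor:tuning}.

Several of our tools are borrowed. The chain of accepted moves is studied by
\citet{DR11}, and Proposition~\ref{prop:jump} is an analogue of the conductance
bound for the speedy walk of \citet{KLS97}. Lemma~\ref{lem:dual} is an instance of
H\"ormander's duality method, as used by \citet{CFM04}; \citet{KV26} give a
related argument for hit-and-run. Integrating a drift condition by parts follows
\citet{BBCG08}. For Gaussian localization see \citet{CE25}, and for the behaviour
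of Metropolis Dirichlet forms under mixtures see \citet{MR02} and \citet{Qin26}.

\subsection{Notation}

Appendix~\ref{app:notation} lists our conventions. In particular, all constants
hidden by $\lesssim$, $\gtrsim$ and $\asymp$ are universal.

\section{Variance inequalities for log-concave measures}\label{sec:lc}

For a probability measure $\mu$, let $\gamma_\mu$ be the largest constant such
that $\gamma_\mu\Var_\mu(g)\leqslant\mu(|\nabla g|^2)$ for all locally Lipschitz
$g\in\mathrm L^2(\mu)$. We will use the following published results.

\begin{lem}\label{lem:facts}
Let $\mu=e^{-W}$ be a log-concave probability density on $\R^N$, where $W$ may
take the value $+\infty$.
\begin{enumerate}
\item Integrating out variables of a log-concave function gives a log-concave
function \citep{Pre73}.
\item If $\mu$ is $k$-strongly log-concave, then $\gamma_\mu\geqslant k$
\citep{BL76}.
\item $\Var_\mu(W)\leqslant N$ \citep[see][]{FMW16}.
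\item If $\Var_\mu(\psi)\leqslant K$ for every $1$-Lipschitz $\psi$, then
$\gamma_\mu\gtrsim1/K$ \citep[Theorem~1.5]{Mil09}. In particular, $\gamma_\mu>0$.
\item If $N=1$ and $\mu$ has variance $v$, then the density is at most $v^{-1/2}$
\citep[Lemma~5.5]{LV07}, and the second moment about a mode is at most $4v$
\citep{JR51}.
\item If $W$ is finite and $C^\infty$, and
$\mathcal L:=\Delta-\langle\nabla W,\nabla\rangle$, then $\mathcal LC_c^\infty$ is
dense in the space of centred functions in $\mathrm L^2(\mu)$, and
\begin{equation}\label{eq:bochner}
\mu\left((\mathcal L\phi)^2\right)=\mu\left(\|\nabla^2\phi\|_{\rm HS}^2+
\langle\nabla\phi,\nabla^2W\,\nabla\phi\rangle\right),\qquad\phi\in C_c^\infty
\end{equation}
\citep[see][]{CFM04}.
\end{enumerate}
\end{lem}

\begin{lem}\label{lem:dual}
Let $\mu=e^{-W}$ be a probability density on $\R^d$ with $W$ convex and
$C^\infty$. Let $\rho(x)$ be the smallest eigenvalue of $\nabla^2W(x)$, and let
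$g$ be bounded and $C^1$.
\begin{enumerate}
\item $\Var_\mu(g)\leqslant2\,\mu\big(|\nabla g|^2/(\gamma_\mu+\rho)\big)$.
\item Suppose that $\rho\geqslant m>0$ and $\nabla g=v+s\nabla W$, where the vector
field $v$ and the function $s$ satisfy $\max\{|v|^2,4s^2\}\leqslant V$ pointwise.
Then
\[
\Var_\mu(g)\leqslant\left(\tfrac12+\sqrt{1/m+d/4}\right)^2\mu(V).
\]
\end{enumerate}
\end{lem}

\begin{proof}
Let $\phi\in C_c^\infty$ and $k:=-\mathcal L\phi$, so that
$\mu(gk)=\mu(\langle\nabla g,\nabla\phi\rangle)$. By Lemma~\ref{lem:facts}(6),
$\Var_\mu(g)^{1/2}$ is the supremum of $\mu(gk)/\|k\|_2$ over such $\phi$.

We have $\|\nabla\phi\|_2^2=\mu(k\{\phi-\mu(\phi)\})\leqslant
\gamma_\mu^{-1/2}\|k\|_2\|\nabla\phi\|_2$. With \eqref{eq:bochner}, this gives
$\mu((\gamma_\mu+\rho)|\nabla\phi|^2)\leqslant2\|k\|_2^2$, and the first claim
follows by Cauchy--Schwarz.

For the second, use $\langle\nabla W,\nabla\phi\rangle=\Delta\phi+k$ and
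$|\Delta\phi|\leqslant\sqrt d\,\|\nabla^2\phi\|_{\rm HS}$ to obtain
\[
\mu(gk)\leqslant\mu(V)^{1/2}\left(\|\nabla\phi\|_2+
\tfrac12\sqrt d\,\|\nabla^2\phi\|_2+\tfrac12\|k\|_2\right).
\]
By \eqref{eq:bochner},
$m\|\nabla\phi\|_2^2+\|\nabla^2\phi\|_2^2\leqslant\|k\|_2^2$. Hence the first two
terms in the bracket sum to at most $\sqrt{1/m+d/4}\,\|k\|_2$.
\end{proof}

\section{From accepted moves to the Metropolis chain}\label{sec:local}

Rescaling space by $\sigma$ leaves $\gamma_P$ and $\alpha_0$ unchanged, makes the
proposal variance equal to $1$, and multiplies $m$, $L$ and $\gamma_\pi$ by
$\sigma^2$. We therefore work under the following assumption throughout this
section.

\begin{assumption}\label{ass}
$\sigma=1$, $U$ is $C^\infty$, and $mI_d\preceq\nabla^2U\preceq\tau I_d$ for some
$0<m\leqslant\tau$.
\end{assumption}

\subsection{Stationary acceptance rates}

We first record the size of $A_k$. The proof is in Appendix~\ref{app:proofs}.

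\begin{lem}\label{lem:A}
Let $\tau>0$, $\theta:=\tau/(1+\tau)$ and $n:=d\theta$. For every integer
$k\geqslant0$,
\[
A_k(\tau)\leqslant(1+\tau/4)^{-k/2},\qquad
A_k(\tau)\asymp(1+\tau/4)^{-k/2}(1+k\theta)^{-1/2}.
\]
Consequently:
\begin{enumerate}
\item $A_{d-1}(\tau)\asymp(1+\tau)^{1/2}A_d(\tau)$.
\item $e^{3n/8}(1+n)^{-1/2}\lesssim A_d(\tau)/B_d(\tau)\leqslant2^n$, and
$A_d(\tau)\lesssim\Phi(-\sqrt n/2)$.
\item Replacing $\tau$ by $\tau+1/d$ changes $A_d$, $A_{d-1}$ and $B_d$ by at most
universal factors.
\end{enumerate}
\end{lem}

The next lemma compares the stationary acceptance rate with that of a Gaussian.
It also shows that a direction in which the target is wide does not count
towards the dimension.

\begin{lem}\label{lem:accept}
We have $\pi(\alpha)\geqslant A_d(\tau)$. If $\|\Cov(\pi)\|_{\rm op}\geqslant d^2$,
then $\pi(\alpha)\gtrsim A_{d-1}(\tau)$.
\end{lem}

\begin{proof}
The first claim follows by integrating against $q(z)$ the inequality
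\begin{equation}\label{eq:overlap}
\int\min\{\pi(x),\pi(x+z)\}\,\dif x\geqslant
2\Phi\left(-\tfrac12\sqrt\tau\,|z|\right),\qquad z\in\R^d.
\end{equation}
By conditioning on lines parallel to $z$, it is enough to prove
\eqref{eq:overlap} for $z>0$ and a density $p$ on $\R$ with
$0<(-\log p)''\leqslant\tau$.

Put $J(t):=\Phi^{-1}(\int_{-\infty}^tp)$. Then $J'\leqslant\sqrt\tau$. This is a
one-dimensional case of the theorem of \citet{Caf00}, and can be checked as
follows. Fix $t$ and let $\zeta:=-(\log p)'(t)/\sqrt\tau$. Integrating
$p(t+u)\geqslant p(t)\exp(-\zeta\sqrt\tau u-\tau u^2/2)$ over each half-line gives
\[
\Phi(\pm J(t))\geqslant\frac{p(t)}{\sqrt\tau}\cdot\frac{\Phi(\pm\zeta)}{\varphi(\zeta)}.
\]
Choose the sign for which $\pm\zeta\geqslant\pm J(t)$. Since $\Phi/\varphi$ is
increasing, $p(t)\leqslant\sqrt\tau\,\varphi(J(t))$, as required.

The ratio $p(t+z)/p(t)$ is decreasing, and equals $1$ at some $t_0$. Therefore
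\[
\int\min\{p(t),p(t+z)\}\,\dif t=1-\{\Phi(J(t_0+z))-\Phi(J(t_0))\}.
\]
An interval of length at most $\sqrt\tau z$ has standard normal measure at most
$1-2\Phi(-\sqrt\tau z/2)$, which proves \eqref{eq:overlap}.

For the second claim, normalize so that $U(0)=\min U=0$, and let $X\sim\pi$.
Convexity and integration by parts give
$\E[U(X)]\leqslant\E\langle\nabla U(X),X\rangle=d$, so
$\Pbb(U(X)>4d)\leqslant1/4$. Applying Lemma~\ref{lem:facts}(5) to a
one-dimensional marginal with variance at least $d^2$ gives
$\Pbb(|X|<d/4)\leqslant1/2$. Hence the convex set $\{U\leqslant4d\}$ contains a
point of norm at least $d/4$. After a rotation, it contains the segment from $0$
to $(d/4)e_1$. With $\lambda:=1-1/(2d)$, convexity now yields
\[
U(\lambda x+te_1)\leqslant\lambda U(x)+\frac1{2d}\,U(2d\,t\,e_1)\leqslant U(x)+2,
\qquad x\in\R^d,\quad t\in[0,1/8].
\]
In $\pi(\alpha)=\iint\min\{\pi(x'),\pi(x'+z')\}\,q(z')\,\dif x'\,\dif z'$, substitute
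$x'=\lambda x$ and $z'=\lambda z+te_1$ with $z\perp e_1$, and keep only
$t\in[0,1/8]$. The Jacobian is $\lambda^{2d-1}\geqslant e^{-1}$. Writing $q_\perp$
for the standard normal density on $e_1^\perp$, we obtain
\[
\pi(\alpha)\geqslant\frac{\varphi(1/8)}{8e^3}\int_{e_1^\perp}q_\perp(z)
\int\min\{\pi(x),\pi(x+z)\}\,\dif x\,\dif z.
\]
By \eqref{eq:overlap}, the double integral is at least $A_{d-1}(\tau)$.
\end{proof}

\subsection{The chain of accepted moves}

In stationarity, the two endpoints $(X,Y)$ of an accepted move have the symmetric
density
\[
\nu(x,y):=\pi(\alpha)^{-1}\min\{\pi(x),\pi(y)\}\,q(y-x).
\]
Both marginals equal $\tilde\pi:=\alpha\pi/\pi(\alpha)$, and
$2\calE(P,f)=\pi(\alpha)\,\E_\nu[\{f(Y)-f(X)\}^2]$. For $(x,u)\in\R^d\times\R$,
define the probability density
\[
Q_{x,u}(y)\propto\exp(-\max\{u,U(y)\})\,q(y-x).
\]
It is $1$-strongly log-concave, and $Q_{x,U(x)}$ is the law of $Y$ given $X=x$.
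For bounded measurable $f$, set
\[
F(x,u):=Q_{x,u}(f),\qquad g(x):=F(x,U(x)),\qquad V(x):=\Var_{Q_{x,U(x)}}(f).
\]

\begin{lem}\label{lem:smooth}
The function $F$ is $C^1$, and with $Y\sim Q_{x,u}$,
\begin{equation}\label{eq:cov}
\nabla_xF=\Cov(f(Y),Y),\qquad\partial_uF=-\Cov(f(Y),\mathbf 1\{U(Y)<u\}).
\end{equation}
Moreover, $\nabla g=v+s\nabla U$ with $\max\{|v|^2,4s^2\}\leqslant V$, and
\begin{equation}\label{eq:energy}
2\calE(P,f)=\pi\left(\alpha\cdot\{(f-g)^2+V\}\right).
\end{equation}
\end{lem}

\begin{proof}
The level sets $\{U=u\}$ are Lebesgue-null. Dominated convergence therefore
justifies differentiation under the integral, and gives \eqref{eq:cov} and the
continuity of both derivatives. Take $v=\nabla_xF$ and $s=\partial_uF$ at
$(x,U(x))$. Their bounds follow from Cauchy--Schwarz, because
$\Cov(Y)\preceq I_d$ by Lemma~\ref{lem:facts}(2) and an indicator has variance at
most $1/4$. Finally, $\E_\nu[\{f(Y)-f(X)\}^2\mid X=x]=\{f(x)-g(x)\}^2+V(x)$.
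\end{proof}

\begin{prop}\label{prop:jump}
The density $\tilde\pi$ is $m/(1+m)$-strongly log-concave, and for bounded
measurable $f$,
\[
\pi(\alpha)\Var_{\tilde\pi}(f)\lesssim(d+1/m)\,\calE(P,f).
\]
\end{prop}

\begin{proof}
The quadratic form $m|y|^2+|y-x|^2-\frac m{1+m}|x|^2$ is nonnegative. Hence
\[
\max\{U(x),U(y)\}+\tfrac12|y-x|^2-\tfrac m{2(1+m)}|x|^2
\]
is a maximum of two jointly convex functions, and Lemma~\ref{lem:facts}(1) gives
the first claim.

Let $(X,Y,T)$ have the log-concave density on $\R^{2d+1}$ proportional to
\[
e^{-t}\,q(y-x)\,\mathbf 1\{t\geqslant\max\{U(x),U(y)\}\}.
\]
Then $(X,Y)\sim\nu$. Lemma~\ref{lem:facts}(3) gives
$\Var(T+\frac12|Y-X|^2)\leqslant2d+1$. The vector $Y-X$ is centred, and is
$1$-strongly log-concave by Lemma~\ref{lem:facts}(1). Two applications of
Lemma~\ref{lem:facts}(2) give $\Var(\frac12|Y-X|^2)\leqslant\E|Y-X|^2\leqslant d$.
Thus $\Var(T)\leqslant8d$. For every $1$-Lipschitz $\psi$ on $\R^{d+1}$, it follows
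that
\[
\Var(\psi(X,T))\leqslant2\Var(\psi(X,\E T))+2\Var(T)\leqslant2(1+1/m)+16d.
\]
The law of $(X,T)$ is log-concave, so Lemma~\ref{lem:facts}(4) yields
\begin{equation}\label{eq:lift}
\Var(F(X,T))\lesssim(d+1/m)\,\E|\nabla F(X,T)|^2.
\end{equation}

It remains to compare $F$ with $f$. Put $D:=|f(Y)-f(X)|$ and, for
$u\geqslant U(x)$,
\[
M(x,u):=\E\left[D^{4/3}\mid X=x,\ T\geqslant u\right]^{3/4}.
\]
Under this conditioning $Y\sim Q_{x,u}$. For a unit vector $e$, let
$\ell:=\langle e,Y\rangle-\E\langle e,Y\rangle$ under $Q_{x,u}$.
Lemma~\ref{lem:facts}(2) gives $\E\ell^2\leqslant1$ and $\Var(\ell^2)\leqslant4$, so
$\E\ell^4\leqslant5$. By \eqref{eq:cov} and H\"older's inequality,
\[
|F(x,u)-f(x)|\leqslant M(x,u),\qquad|\partial_uF|\leqslant M,\qquad
|\nabla_xF|\leqslant5^{1/4}M.
\]
Now fix $X=x$, and let $S$ be the conditional survival function of $T$ evaluated
at $T$. This survival function is continuous and strictly decreasing on
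$[U(x),\infty)$, so $S$ is uniform on $(0,1)$. With
$\omega(s):=\E[D^{4/3}\mid X=x,S=s]$, we have $M(x,T)^{4/3}=S^{-1}\int_0^S\omega$.
Hardy's classical inequality in $\mathrm L^{3/2}(0,1)$ and Jensen's inequality give
\[
\E[M(X,T)^2\mid X=x]\leqslant3^{3/2}\int_0^1\omega^{3/2}\leqslant3^{3/2}\,\E[D^2\mid X=x].
\]
Combining these bounds with \eqref{eq:lift},
\[
\Var_{\tilde\pi}(f)\leqslant2\,\E[M(X,T)^2]+2\Var(F(X,T))\lesssim(d+1/m)\,\E[D^2].
\]
The result follows since $\pi(\alpha)\E[D^2]=2\calE(P,f)$.
\end{proof}

\subsection{A Hardy inequality}

At a state where $\alpha$ is far below $A_d(\tau)$, the locally averaged Laplacian
of $U$ should exceed $|\nabla U|^2$. The chain then tends to move uphill, away from
such states. The next lemma makes this precise by means of a vector field. It is
proved in Appendix~\ref{app:proofs}. Set
\[
\beta:=\min\{A_d(\tau),\ d^2B_d(\tau)\}.
\]

\begin{lem}\label{lem:field}
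We have $\alpha_0\geqslant B_d(\tau)/2$. Furthermore, there is a bounded Lipschitz
field $\xi:\R^d\to\R^d$ such that almost everywhere, with $C$ universal,
\begin{align}
|\xi|^2+\langle\xi,\nabla U\rangle^2&\leqslant C\alpha/B_d(\tau),\label{eq:cost}\\
1-\dv\xi+\langle\xi,\nabla U\rangle&\leqslant C\alpha/\beta.\label{eq:drift}
\end{align}
\end{lem}

\begin{prop}\label{prop:hardy}
For bounded measurable $f$,
\[
\pi(f^2)\lesssim\frac{\calE(P,f)}{B_d(\tau)}+\frac{\pi(\alpha f^2)}\beta.
\]
\end{prop}

\begin{proof}
Take $g$, $v$, $s$ and $V$ from Lemma~\ref{lem:smooth}. Multiply
\eqref{eq:drift} by $g^2\pi$ and integrate by parts. There is no boundary term,
since $g$ and $\xi$ are bounded, $\nabla g$ and $\nabla U$ grow at most linearly,
and $\pi$ has Gaussian decay. We obtain
\[
\pi(g^2)\leqslant-2\pi(g\langle\xi,\nabla g\rangle)+\frac C\beta\pi(\alpha g^2)
\leqslant\frac12\pi(g^2)+2\pi(\langle\xi,\nabla g\rangle^2)+\frac C\beta\pi(\alpha g^2).
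\]
By \eqref{eq:cost},
$\langle\xi,\nabla g\rangle^2=(\langle\xi,v\rangle+s\langle\xi,\nabla U\rangle)^2
\lesssim\alpha V/B_d(\tau)$. Jensen's inequality and the symmetry of $\nu$ give
$\pi(\alpha g^2)\leqslant\pi(\alpha f^2)$. Also,
$(f-g)^2\leqslant2\alpha(f-g)^2/B_d(\tau)$. The claim now follows from
$f^2\leqslant2g^2+2(f-g)^2$ and \eqref{eq:energy}.
\end{proof}

\section{Spectral gap of RWM for any proposal variance}\label{sec:gap}

\subsection{Lower bounds on the spectral gap}

We make the following reductions in both proofs of this subsection. Bounded
functions are dense in $\mathrm L^2(\pi)$, so it suffices to consider bounded $f$.
If $U$ is convex and $L$-smooth, then $U_\epsilon:=\E[U(\cdot+\epsilon Z)]$ is
$C^\infty$, has the same convexity and smoothness constants, and satisfies
$0\leqslant U_\epsilon-U\leqslant Ld\epsilon^2/2$. Replacing $U$ by $U_\epsilon$
thus changes $\gamma_P$, $\gamma_\pi$ and $\alpha_0$ by factors that tend to $1$ as
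$\epsilon\to0$. We may therefore take $U$ to be $C^\infty$ and, by rescaling,
$\sigma=1$.

Since $\gamma_\pi\geqslant m$ on $\mathcal U(d,m,L)$, the following result contains
the lower bound of Theorem~\ref{thm:main}.

\begin{thm}\label{thm:lower}
Let $\pi\propto e^{-U}$ be a probability density with $U$ convex and $L$-smooth.
For every $\sigma>0$,
\[
\gamma_P\gtrsim\min\left\{B_d(L\sigma^2),\ \frac1d\,A_d(L\sigma^2),\
\gamma_\pi\sigma^2A_{d-1}(L\sigma^2)\right\}.
\]
\end{thm}

\begin{proof}
After the reductions, $0\preceq\nabla^2U\preceq\tau I_d$, where $\tau$ is the
original value of $L\sigma^2$. We omit the argument $\tau$ from $A_d$, $A_{d-1}$ and
$B_d$. Let $h:=d$ if $\tau\leqslant1$, and $h:=2d^2$ if $\tau>1$. With $k_h$ the
density of $\calN(0,hI_d)$, define
\[
p:=\pi*k_h,\qquad\pi_w(x):=\pi(x)\,k_h(w-x)/p(w),\qquad w\in\R^d.
\]
Each $\pi_w$ satisfies Assumption~\ref{ass} with constants $1/h$ and $\tau+1/d$. By
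Lemma~\ref{lem:A}(3), the additional $1/d$ affects only universal constants. We use
a subscript $w$ for the objects of Section~\ref{sec:local} built from $\pi_w$. We
have $\pi=\int\pi_w\,p(w)\,\dif w$, and an integral of minima is at most the minimum
of the integrals. Hence
\begin{equation}\label{eq:mixture}
\int\calE(P_w,f)\,p(w)\,\dif w\leqslant\calE(P,f).
\end{equation}
Put $H(w):=\tilde\pi_w(f)$. Comparing $f$ with the constant $p(H)$ gives
\begin{equation}\label{eq:split}
\Var_\pi(f)\leqslant2\int\pi_w\left(\{f-H(w)\}^2\right)p(w)\,\dif w+2\Var_p(H).
\end{equation}

\emph{The first term.} Apply Proposition~\ref{prop:hardy} to $f-H(w)$. By
Proposition~\ref{prop:jump},
\begin{equation}\label{eq:localjump}
\pi_w\left(\alpha_w\{f-H(w)\}^2\right)=\pi_w(\alpha_w)\Var_{\tilde\pi_w}(f)
\lesssim h\,\calE(P_w,f).
\end{equation}
Since $h\leqslant2d^2$, we have $h/\beta\lesssim h/A_d+1/B_d$. Therefore
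\begin{equation}\label{eq:first}
\pi_w\left(\{f-H(w)\}^2\right)\lesssim\left(\frac1{B_d}+\frac h{A_d}\right)\calE(P_w,f).
\end{equation}

\emph{The gradient of $H$.} The density $\nu_w(x,y)$ is proportional to
\[
\min\{\pi(x)k_h(w-x),\ \pi(y)k_h(w-y)\}\,q(y-x).
\]
This is Lipschitz in $w$, with the integrable constant
$\|\nabla k_h\|_\infty\{\pi(x)+\pi(y)\}q(y-x)$. For each $w$, the two entries of the
minimum differ for almost every $(x,y)$. Thus $H$ is $C^1$, with
\[
\nabla H(w)=h^{-1}\Cov_{\nu_w}(f(X),X^*),
\]
where $X^*$ is whichever of $X$ and $Y$ has the smaller value of $\pi_w$. For a unit
vector $e$, let $\bar e$ be the common mean of $\langle e,X\rangle$ and
$\langle e,Y\rangle$. The strong log-concavity in Proposition~\ref{prop:jump} gives
\[
\E[(\langle e,X^*\rangle-\bar e)^2]\leqslant\Var\langle e,X\rangle+\Var\langle e,Y\rangle
\leqslant2(1+h)\leqslant4h.
\]
By Cauchy--Schwarz and \eqref{eq:localjump},
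\begin{equation}\label{eq:gradH}
|\nabla H(w)|^2\leqslant\frac4h\Var_{\tilde\pi_w}(f)\lesssim
\frac{\calE(P_w,f)}{\pi_w(\alpha_w)}.
\end{equation}

\emph{The second term.} The density $p$ is smooth and log-concave. Inverse spectral
gaps are subadditive under convolution, so
$\gamma_p^{-1}\leqslant\gamma_\pi^{-1}+h$. Direct differentiation gives
$\nabla^2(-\log p)(w)=h^{-1}I_d-h^{-2}\Cov(\pi_w)$. Let $\rho(w)\geqslant0$ be the
smallest eigenvalue of this matrix. We claim that
\begin{equation}\label{eq:dichotomy}
\frac1{\pi_w(\alpha_w)\{\gamma_p+\rho(w)\}}\lesssim\frac h{A_d}+\frac1{\gamma_\pi A_{d-1}}.
\end{equation}
As $A_{d-1}\geqslant A_d$, this is immediate whenever
$\pi_w(\alpha_w)\gtrsim A_{d-1}$. By Lemmas~\ref{lem:A}(1) and~\ref{lem:accept},
that is the case if $\tau\leqslant1$ or if $\|\Cov(\pi_w)\|_{\rm op}\geqslant d^2$.
Otherwise $h=2d^2$ and $\Cov(\pi_w)\preceq\frac h2I_d$, so $\rho(w)\geqslant1/(2h)$.
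Then \eqref{eq:dichotomy} follows from $\pi_w(\alpha_w)\gtrsim A_d$.

Bound $\Var_p(H)$ using Lemma~\ref{lem:dual}(1), \eqref{eq:gradH} and
\eqref{eq:dichotomy}. Inserting the result and \eqref{eq:first} into
\eqref{eq:split}, and applying \eqref{eq:mixture}, gives
\[
\Var_\pi(f)\lesssim\left(\frac1{B_d}+\frac h{A_d}+\frac1{\gamma_\pi A_{d-1}}\right)\calE(P,f).
\]
If $\tau\leqslant1$, then $h=d$ and this is the claim. If $\tau>1$, then
Lemma~\ref{lem:A}(2) gives $A_d/B_d\gtrsim e^{3d/16}(1+d)^{-1/2}\gtrsim d^2$, so the
middle term is absorbed by the first.
\end{proof}

\begin{thm}\label{thm:explicit}
Let $U\in\mathcal U(d,m,L)$ and $K:=\frac12+\sqrt{1/(m\sigma^2)+d/4}$. Then
\[
\gamma_P\geqslant\frac{\alpha_0}{2(1+K^2)}\geqslant
\frac{m\sigma^2}{6+9md\sigma^2}\,B_d(L\sigma^2).
\]
\end{thm}

\begin{proof}
Lemmas~\ref{lem:dual}(2) and~\ref{lem:smooth} give
$\Var_\pi(f)^{1/2}\leqslant\|f-g\|_2+K\pi(V)^{1/2}$. By Cauchy--Schwarz and
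\eqref{eq:energy},
\[
\Var_\pi(f)\leqslant(1+K^2)\,\pi\left((f-g)^2+V\right)\leqslant
2(1+K^2)\,\alpha_0^{-1}\calE(P,f).
\]
For the second inequality, use $\alpha_0\geqslant B_d(L\sigma^2)/2$ from
Lemma~\ref{lem:field}. Since $1+(\frac12+t)^2\leqslant\frac74+\frac32t^2$ for all $t$,
we also have $4(1+K^2)\leqslant6/(m\sigma^2)+9d$.
\end{proof}

\subsection{Spectral gap upper bounds}

Three test functions give the upper bound in Theorem~\ref{thm:main}.

\begin{prop}\label{prop:gauss}
If $\pi=\calN(0,L^{-1}I_d)$, then
$\gamma_P\leqslant\min\{B_d(L\sigma^2),\,8A_d(L\sigma^2)/d\}$. If
$\pi=\calN(0,\operatorname{diag}(m^{-1},L^{-1},\dots,L^{-1}))$, then
$\gamma_P\leqslant\frac12m\sigma^2A_{d-1}(L\sigma^2)$.
\end{prop}

\begin{proof}
Let $X\sim\pi=\calN(0,\Sigma)$. For fixed $z$, the increment
$\Lambda:=U(X+z)-U(X)$ has law $\calN(s^2/2,s^2)$, where
$s^2=\langle z,\Sigma^{-1}z\rangle$. Thus $\Pbb(\Lambda<0)=\Phi(-s/2)$, and the
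proposal $X+z$ is accepted with probability $2\Phi(-s/2)$.

For the first target, $\alpha$ is continuous and $\alpha(0)=B_d(L\sigma^2)$. Since
$\calE(P,\mathbf 1_S)\leqslant\pi(\alpha\mathbf 1_S)$, balls $S$ shrinking to $0$ give
$\gamma_P\leqslant B_d(L\sigma^2)$, as in \citet{ALPW24}. Next, given $\Lambda<0$, the
variable $-\Lambda$ has density proportional to $\exp(-t/2-t^2/(2s^2))$ on
$(0,\infty)$. It is stochastically smaller than an exponential variable of mean $2$,
so its second moment is at most $8$. By symmetry, with $z\sim q$,
\[
\calE(P,U)=\E[\Lambda^2\mathbf 1\{\Lambda<0\}]\leqslant4A_d(L\sigma^2),
\qquad\text{while}\qquad\Var_\pi(U)=d/2.
\]

For the second target, $f(x)=x_1$ has variance $1/m$. As
$s^2\geqslant L\sum_{i\geqslant2}z_i^2$, we have
$\calE(P,f)=\frac12\E[z_1^2\cdot2\Phi(-s/2)]\leqslant\frac12\sigma^2A_{d-1}(L\sigma^2)$.
\end{proof}

The next bound holds for every target in the class.

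\begin{thm}\label{thm:upper}
If $U\in\mathcal U(d,m,L)$, then $\gamma_P\leqslant(4m\sigma^2+16/d)\,A_d(m\sigma^2)$.
\end{thm}

\begin{proof}
Rescale so that $m=1$. Let $p$ be the conditional density of $\pi$ on a line,
parametrized by arc length with its mode at $0$. Let $T\sim p$ have variance $v$,
and let $\ell>0$. The ratio $p/\varphi$ is log-concave with derivative zero at $0$, so
on each half-line it is nonincreasing in $|t|$. Comparing it with its values at
$\pm\ell$ gives
\[
\frac{\Pbb(|T|\geqslant\ell)}{\E[\min\{T^2,\ell^2\}]}\leqslant
\frac{2\Phi(-\ell)}{\E[\min\{Z_1^2,\ell^2\}]}\leqslant\frac{4\Phi(-\ell)}{\min\{1,\ell^2\}},
\]
where we used $\E[\min\{Z_1^2,1\}]=1-2\varphi(1)>1/2$. We have
$\int\min\{p(t),p(t+2\ell)\}\,\dif t\leqslant\Pbb(|T|\geqslant\ell)$, and
$\E[T^2]\leqslant4v$ by Lemma~\ref{lem:facts}(5). Hence
\[
\tfrac12(2\ell)^2\int\min\{p(t),p(t+2\ell)\}\,\dif t\leqslant16\,v\,(1+\ell^2)\cdot2\Phi(-\ell).
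\]
Write the proposal increment as $2\ell e$, where $\ell=\sigma\chi_d/2$ and $e$ is an
independent uniform direction. The $\pi$-average of $v$ over lines parallel to $e$ is
at most $\langle e,\Cov(\pi)e\rangle$, whose mean is $\Tr(\Cov(\pi))/d$. It follows that
\[
\gamma_P\Tr(\Cov(\pi))\leqslant\sum_{i=1}^d\calE(P,x_i)\leqslant
\frac{16}d\Tr(\Cov(\pi))\,\E[(1+\ell^2)\cdot2\Phi(-\ell)].
\]
The two factors in the expectation are monotone in opposite directions, so it is at
most $(1+d\sigma^2/4)A_d(\sigma^2)$.
\end{proof}

\begin{rem}\label{rem:sup}
The minimum of this bound and the upper bound in \eqref{eq:alpw} is attained up to a
factor of order $\log(2d)$. Take $\pi=\calN(0,\lambda^{-1}I_d)$, where $\lambda$ is the
point of $[m,L]$ nearest to $1/(d\sigma^2)$, and apply Theorem~\ref{thm:main} with both
constants equal to $\lambda$. If $md\sigma^2\leqslant1$, then
$\gamma_P\asymp\min\{L\sigma^2,1/d\}$ and there is no loss. Otherwise
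$\gamma_P\asymp\min\{B_d(m\sigma^2),A_d(m\sigma^2)/d\}$, and the loss is at most of order
$md\sigma^2$. Once $md\sigma^2\geqslant8\log(2d)$, Lemma~\ref{lem:A}(2) gives
$A_d(m\sigma^2)/d\gtrsim B_d(m\sigma^2)$, and again there is no loss.
\end{rem}

\subsection{Implications for tuning}

\begin{cor}\label{cor:tuning}
For all $d\geqslant1$ and $0<m\leqslant L$,
\[
\sup_{\sigma>0}\Gamma(d,m,L,\sigma)\asymp d^{-1}\kappa^{-\min\{d,3\}/3}.
\]
This order is attained at $L\sigma^2=1/d$ if $d\geqslant3$, and at
$L\sigma^2=\kappa^{2/3}$ if $d\leqslant2$.
\end{cor}

\begin{proof}
Write $\tau=L\sigma^2$, so that $m\sigma^2=\tau/\kappa$. If $d\geqslant3$, then
Lemma~\ref{lem:A} and Bernoulli's inequality give
$\tau A_{d-1}(\tau)\leqslant8/(d-1)$. Thus $\Psi\lesssim1/(\kappa d)$ for all $\tau$, and
$\tau=1/d$ attains this order. If $d\leqslant2$, then
\[
\Psi\asymp\min\left\{(1+\tau)^{-d/2},\ \kappa^{-1}\tau(1+\tau)^{-(d-1)/2}\right\}.
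\]
The first entry decreases in $\tau$ and the second increases. They are equal when
$\tau\sqrt{1+\tau}=\kappa$, in which case $\tau\asymp1+\tau\asymp\kappa^{2/3}$.
\end{proof}

\subsection{Discussion of the assumptions and constants}

Theorem~\ref{thm:lower} shows that strong convexity matters only through $\gamma_\pi$.
Convexity itself is used throughout Section~\ref{sec:local}, and we make no claim
without it. The upper bound on the Hessian plays no quantitative role in
Proposition~\ref{prop:jump}. It enters through Lemmas~\ref{lem:accept}
and~\ref{lem:field}.

Tracking constants through our proof would give a very small value of $c$, so
Theorem~\ref{thm:explicit} is the better numerical bound for a well-tuned chain. We
have not determined whether the logarithm in Remark~\ref{rem:sup}, which concerns the
best target in the class, can be removed by using non-Gaussian targets.

\appendix

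\section{Notation}\label{app:notation}

\begin{itemize}
\item $a\lesssim b$ and $b\gtrsim a$ mean that $a\leqslant Cb$ for a universal constant
$C$, and $a\asymp b$ means that $a\lesssim b\lesssim a$. We write $t_+:=\max\{t,0\}$.
\item A probability measure and its Lebesgue density share a symbol, and
$\mu(f):=\int f\,\dif\mu$. The $\mathrm L^2$ norm is $\|\cdot\|_2$, with the Euclidean
norm used for vectors and the Hilbert--Schmidt norm for matrices.
\item $U$ is $m$-strongly convex and $L$-smooth if
$\frac m2|z|^2\leqslant U(x+z)-U(x)-\langle\nabla U(x),z\rangle\leqslant\frac L2|z|^2$
for all $x,z$. A density $\mu$ is $k$-strongly log-concave if $e^{k|x|^2/2}\mu(x)$ is
log-concave.
\item $Z=(Z_1,\dots,Z_d)\sim\calN(0,I_d)$, $\varphi:=\Phi'$, and $e_1$ is the first
coordinate vector.
\item $\mathsf m(t):=2e^{t^2/2}\Phi(-t)$. On $[0,\infty)$ this function is decreasing,
with $\mathsf m(0)=1$ and $\mathsf m(t)\asymp1/(1+t)$.
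\end{itemize}

\section{Additional proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:A}]
A Gaussian change of scale gives
\[
A_k(\tau)=\E\left[e^{-\tau\chi_k^2/8}\,\mathsf m\left(\tfrac12\sqrt\tau\chi_k\right)\right]
=(1+\tau/4)^{-k/2}\,\E[\mathsf m(\eta\chi_k)],\qquad\eta^2:=\frac\tau{4+\tau}\asymp\theta.
\]
The last expectation is at most $1$, and it is $\gtrsim1/(1+\eta\sqrt k)$ by Jensen's
inequality. This settles $k\leqslant2$, since $\eta\leqslant1$. For $k\geqslant3$, the
matching upper bound follows from $\E[\chi_k^{-2}]=1/(k-2)$.

Parts 1 and 3 are now immediate. For part 2, note that
$(1+\tau/4)/(1+\tau)=1-3\theta/4$, that
$3\theta/4\leqslant-\log(1-3\theta/4)\leqslant\theta\log4$, and that
$\log(1+\tau/4)\geqslant\theta/4$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:field}]
Abbreviate $A:=A_d(\tau)$ and $B:=B_d(\tau)$, and put
\[
r:=(1+\tau)^{-1/2},\qquad\theta:=\tau r^2=1-r^2,\qquad n:=d\theta,\qquad
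\varepsilon:=\theta\sqrt d\leqslant\sqrt n.
\]
We measure the slope and the averaged curvature of $U$ at $x$ by
\[
a=a(x):=r|\nabla U(x)|,\qquad b=b(x):=\E[U(x+rZ)]-U(x)\in[0,n/2].
\]

\emph{Step 1: pointwise bounds on $\alpha$.} Fix $x$, and rotate so that
$r\nabla U(x)=-ae_1$. Let $R(z):=U(x+z)-U(x)-\langle\nabla U(x),z\rangle$. Then
$0\leqslant R(z)\leqslant\tau|z|^2/2$, $|\nabla R(z)|\leqslant\tau|z|$ and $\E[R(rZ)]=b$.
Substituting $z\mapsto rz$ in the integral defining $\alpha$ gives
\[
\frac\alpha B=\E\left[\exp\left(\tfrac12\theta|Z|^2-\{R(rZ)-aZ_1\}_+\right)\right]
\geqslant\E\left[\exp\left(\min\left\{\tfrac12\theta|Z|^2,aZ_1\right\}\right)\right].
\]
Restricting the last expectation to $\{Z_1\geqslant0\}$ shows that $\alpha\geqslant B/2$.
We may also restrict it to $\{Z_1\geqslant1,\ \sum_{i\geqslant2}Z_i^2\geqslant(d-1)/2\}$.
This event has probability $\gtrsim1$ by the Paley--Zygmund inequality, so
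\begin{equation}\label{eq:P1}
\alpha/B\gtrsim\exp(\min\{n/4,a\}).
\end{equation}
Jensen's inequality in the first expectation gives
\begin{equation}\label{eq:P2}
\alpha/B\geqslant\exp(n/2-b-a).
\end{equation}
If $n\leqslant1$, then $\beta\leqslant A\leqslant2B\leqslant4\alpha$ by
Lemma~\ref{lem:A}(2), and $\xi=0$ suffices. From now on, $n>1$.

\emph{Step 2: a smoothed and truncated gradient.} Define
\[
G(x):=r\int_0^1\E\left[\nabla U(x+r\sqrt t\,Z)\right]\dif t,\qquad
\xi_0:=r\,G\cdot\min\left\{1,\frac{4n}{|G|^2}\right\}.
\]
Then $|G-r\nabla U|\leqslant\varepsilon$. The matrix $J:=r\nabla G$ satisfies
$0\preceq J\preceq\theta I_d$, and $\Tr(J)=2b$ by the heat equation. The field $\xi_0$
is bounded and Lipschitz. Using $|G|\leqslant a+\varepsilon$ and
$a\leqslant|G|+\sqrt n$, we find
\begin{equation}\label{eq:size}
|\xi_0|\leqslant\min\{a+\varepsilon,\,2\sqrt n\},\qquad
|\langle\xi_0,\nabla U\rangle|\leqslant\min\{a(a+\varepsilon),\,6n\}.
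\end{equation}
Almost everywhere on $\{|G|^2\leqslant4n\}$ we have $\dv\xi_0=2b$. On the complement,
with $e:=G/|G|$,
\[
\dv\xi_0=\frac{4n}{|G|^2}\{\Tr(J)-2\langle e,Je\rangle\}\geqslant-\theta.
\]
Thus $\mathsf D:=\dv\xi_0-\langle\xi_0,\nabla U\rangle$ satisfies, almost everywhere,
\begin{equation}\label{eq:D}
\mathsf D\geqslant-7n,\qquad\text{and}\qquad
\mathsf D\geqslant2b-a(a+\varepsilon)\quad\text{if }a+\varepsilon\leqslant2\sqrt n.
\end{equation}

\emph{Step 3: the case $n^3\geqslant d$.} Take $\xi:=4\xi_0/n$. By \eqref{eq:size}, the
left side of \eqref{eq:cost} is bounded by a universal constant. As $\alpha\geqslant B/2$,
\eqref{eq:cost} holds.

If $a\leqslant\sqrt n/8$ and $b\geqslant n/4$, then \eqref{eq:D} gives
$\mathsf D\geqslant n/2-9n/64\geqslant n/4$, so the left side of \eqref{eq:drift} is
nonpositive. At the other points it is at most $29$. There we use \eqref{eq:P1} if
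$a>\sqrt n/8$, and \eqref{eq:P2} otherwise, to obtain
\[
\alpha/B\gtrsim\exp(\sqrt n/8)\gtrsim n^6\geqslant d^2.
\]
Hence $\alpha\gtrsim\beta$ at those points, which proves \eqref{eq:drift}.

\emph{Step 4: a sharper acceptance bound when $n^3<d$.} In this case
$\varepsilon\sqrt n\leqslant1$. Also $d\geqslant2$ and $\theta\leqslant d^{-2/3}$, so
$\tau\leqslant3\theta$. We claim that
\begin{equation}\label{eq:P3}
\alpha\gtrsim\Phi(-t)\qquad\text{whenever }0\leqslant t\leqslant\sqrt n\text{ and }at\geqslant b-2.
\end{equation}
Let $Z'$ be obtained from $Z$ by replacing $Z_1$ with an independent standard normal
variable conditioned to exceed $t$. Then $Z_1'-t$ is stochastically smaller than
$|Z_1|$, so $\|Z_1'\|_2\leqslant t+1$. Consequently,
\[
\|Z'\|_2+\|Z\|_2\leqslant4\sqrt d,\qquad
\|Z'-rZ\|_2\leqslant t+2+(1-r)\sqrt d\leqslant t+2+\varepsilon\leqslant4\sqrt n.
\]
The bound on $\nabla R$ and Cauchy--Schwarz give
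$\E|R(Z')-R(rZ)|\leqslant16\tau\sqrt{dn}\leqslant48$. The Gaussian Poincar\'e inequality
gives $\E|R(rZ)-b|\leqslant\varepsilon\leqslant1$. Since $r\leqslant1$,
\[
U(x+Z')-U(x)=R(Z')-(a/r)Z_1'\leqslant R(Z')-at\leqslant R(Z')-b+2.
\]
Restricting the proposal to $\{z_1\geqslant t\}$ and applying Jensen's inequality, we
obtain $\alpha\geqslant\Phi(-t)\exp(-2-\E|R(Z')-b|)$. This proves \eqref{eq:P3}.

\emph{Step 5: conclusion when $n^3<d$.} Take $\xi:=\xi_0$, and let
$a':=\min\{a,\sqrt n\}$. By \eqref{eq:size} and \eqref{eq:P1},
\[
|\xi|^2+\langle\xi,\nabla U\rangle^2\lesssim(1+a')^4\lesssim e^{a'/4}\lesssim\alpha/B,
\]
which is \eqref{eq:cost}. For \eqref{eq:drift}, put
$\delta:=\min\{(a^2-2b+4)_+,\,n\}$. We first check that
\begin{equation}\label{eq:delta}
1-\mathsf D\leqslant8\delta.
\end{equation}
By \eqref{eq:D}, we always have $1-\mathsf D\leqslant8n$. If
$a+\varepsilon\leqslant2\sqrt n$, then $a\varepsilon\leqslant2$, so also
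$1-\mathsf D\leqslant a^2-2b+3$. If $a+\varepsilon>2\sqrt n$, then $a^2\geqslant4n-4$, so
$\delta=n$. In both cases \eqref{eq:delta} follows.

It remains to show that $\delta\lesssim\alpha/A$ when $\delta>0$. Take
$t:=n/(2\sqrt{n+\delta})$. We have $at\geqslant b-2$. This is trivial if $b\leqslant2$.
If $b>2$, then $a^2\geqslant2(b-2)+\delta$, and since $u\mapsto u/\sqrt{2u+\delta}$ is
increasing,
\[
\frac{b-2}a\leqslant\frac{b-2}{\sqrt{2(b-2)+\delta}}\leqslant\frac{n/2}{\sqrt{n+\delta}}=t.
\]
Moreover, $t^2\leqslant n/4-\delta/8$ because $\delta\leqslant n$. By \eqref{eq:P3}, the
monotonicity of $\mathsf m$ and Lemma~\ref{lem:A}(2),
\[
\alpha\gtrsim\Phi(-t)\geqslant e^{\delta/16}\,\Phi(-\sqrt n/2)\gtrsim\delta A\geqslant\delta\beta.
\]
Together with \eqref{eq:delta}, this proves \eqref{eq:drift}.
\end{proof}

\end{document}
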